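# Online Load Balanced Vehicle Routing with Equal Demands: A Tight Doubly Logarithmic Bound on Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the load balanced capacitated vehicle routing problem with equal demands when clients arrive one at a time and never leave. After every arrival, the $K$ vehicle loads must be balanced, and the traveling cost must be at most $\gamma$ times that of the best exactly balanced solution. We ask how many clients have to change vehicle.

Let $n\ge K$ be the number of clients, let $\alpha\in[0,1]$ be the permitted balanced ratio, and put $M=\min\{K,n/K,1/\alpha\}$. For every $\gamma$ above an absolute constant, we give a deterministic online algorithm for general metrics that makes
$$O\left(\log\left(2+\frac{\log M}{\log\gamma}\right)\right)$$
assignments per client, amortized. We prove a matching lower bound, which holds on a star and even when the arrivals are known in advance. In particular, keeping the loads within one of each other, at a sufficiently large constant cost factor, takes $\Theta(\log\log\min\{K,n/K\})$ assignments per client.

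**Keywords:** Load Balanced Capacitated Vehicle Routing Problem · Online Algorithms · Recourse · Fairness

## 1 Introduction

### 1.1 Problem definition

In the load balanced capacitated vehicle routing problem, a fixed fleet of $K$ vehicles serves a set of clients from one depot. The tours should be short and their loads should be as even as possible. Fallah, Didehvar and Rahmati [8] gave constant factor approximation algorithms for the equal demand version (LBECVRP), in general metrics and on trees. In this version, the fairest loads are those that differ by at most one.

Their motivating application, taken from Bowerman et al. [6], is school bus routing, where balanced loads leave room for students who enroll later. Those students also disturb the balance, and restoring it may force other students to change bus. This leads to the question studied here:

*How many clients must change vehicle if the solution is to remain balanced and cheap while new clients arrive?*

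Neither obvious strategy is satisfactory. If each new client goes to a least loaded vehicle, nobody is reassigned, but every vehicle may end up visiting every neighborhood. If we cut a salesman tour into $K$ equal parts after each arrival, one new client can push another client across each of the $K-1$ cuts.

### 1.2 Our results

We determine the answer up to a constant factor, for equal demands and arrivals only. A *move* is the first assignment of a client or a later change of its vehicle. All logarithms are to base 2. For $n\ge K$ clients, a balanced ratio $\alpha\in[0,1]$ and a cost factor $\gamma\ge2$, define
$$M=\min\{K,\ n/K,\ 1/\alpha\},\qquad f(M,\gamma)=\log\left(2+\frac{\log M}{\log\gamma}\right),$$
where $1/0=\infty$.

We show that $\Omega(n f(M,\gamma))$ moves can be necessary, even offline and on a star (Theorem 1). We then give a deterministic online algorithm for general metrics that makes $O(n f(M,\gamma))$ moves whenever $\gamma\ge\gamma_0$ (Theorem 3). Here $\gamma_0$ is a large absolute constant, which we have not optimized.

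Thus, at a fixed cost factor $\gamma\ge\gamma_0$, any fixed $\alpha>0$ can be maintained with $O(1)$ moves per client, whereas exact balance cannot. For example, exact balance with $K=\sqrt n$ takes $\Theta(\log\log n)$ moves per client.

The geometric part of the algorithm is an online form of the route-first cluster-second method [3]. In an arbitrary metric, we insert the clients irrevocably into a linear order. However this order is cut into intervals, the intervals can be toured at a total cost of $O(1)$ salesman tours plus $O(1)$ diameter bounds per interval (Lemma 4). There is no dependence on the dimension or on the number of clients.

### 1.3 Related works

The results of [8] are offline. They give a $(3-\frac{3}{2Q})$-approximation for the LBECVRP with capacity $Q$, and a 2-approximation on trees. Matl et al. [14] survey equity in vehicle routing. To our knowledge, no bounds on the number of reassignments needed to maintain balanced tours have been published.

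Online network design with recourse goes back to Imase and Waxman [12]. Megow et al. [15] and Gu et al. [10] maintain constant-competitive trees with constantly many edge changes per arrival, and Long et al. [13] study Steiner forests. Those works count edges. This does not bound our measure, since changing one edge can transfer a whole subtree of clients to another vehicle.

Load balancing with reassignments has been studied without a traveling cost [1, 16], and with communication costs [2]. Ganesan et al. [9] keep the ranges of a linearly ordered set balanced within a constant ratio, using constantly many moves per update. Bender et al. [4] obtain constant overload with $O(\log\log\mu)$ expected moves in the random two-choice model, where $\mu$ is the ratio of the maximum number of balls to the number of bins. Like them, we use layers of rapidly decreasing size. Their constraint is a pair of random bins for each ball, whereas ours is the total tour length in an adversarial metric.

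We use the lower bounds of Haimovich and Rinnooy Kan [11]. The nested nets in Section 3.2 are those of a cover tree [5]. Their analysis charges many scales to the length of a single curve, in the spirit of David and Schul [7], but uses no result of that paper.

**Paper outline.** Section 2 formulates the problem and proves the lower bound. Section 3 presents the load balancing algorithm, the online tour partitioning, and their combination. Section 4 concludes.

## 2 Problem Formulation

Clients of unit demand arrive in a metric space with distance $c$ and depot $r$. Several clients may share a location. Let $V_t$ be the set of the first $t$ clients. A solution $S$ for $V_t$ assigns each client to one of $K$ labeled vehicles and gives each vehicle a tour through $r$ and its clients. An empty tour costs zero. The total length is denoted by $C(S)$. We assume that the capacity is large enough for all loads permitted below.

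### 2.1 Balance Criteria

Let $L_{\max}$ and $L_{\min}$ be the largest and the smallest load.

**Definition 1.** For $0\le\alpha\le1$, a solution is *$\alpha$-fair* if $L_{\max}-L_{\min}\le\max\{1,\alpha L_{\min}\}$.

The 0-fair solutions are the fairest solutions of [8]. An $\alpha$-fair solution is either fairest or $\alpha$-balanced in the ratio sense of [8]. We write $C_t^*$ for the minimum cost of a 0-fair solution for $V_t$.

### 2.2 Mathematical Model

**Definition 2.** A *$(\gamma,\alpha)$-schedule* is a sequence $S_1,\dots,S_n$ in which each $S_t$ is an $\alpha$-fair solution for $V_t$ with $C(S_t)\le\gamma C_t^*$. At time $t$, the schedule makes one *move* for the new client and one for each client whose vehicles in $S_{t-1}$ and $S_t$ differ.

Changing the order of the stops within a tour is free. An online algorithm chooses $S_t$ knowing only the distances on $V_t\cup\{r\}$.

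For a set $X$ of clients, let $w(X)$ be the length of a shortest tour through $X\cup\{r\}$. The function $w$ is monotone and subadditive.

**Lemma 1** ([11]). *We have $w(V_t)\le C_t^*$ and $2\sum_{v\in V_t}c(r,v)\le\lceil t/K\rceil\, C_t^*$.*

*Proof.* For the first bound, concatenate the optimal tours. For the second, note that each tour has at most $\lceil t/K\rceil$ clients, and its length is at least $2c(r,v)$ for each of them. ∎

Our algorithm routes each vehicle by doubling a minimum spanning tree. Suppose the clients are partitioned into groups, and the clients of a group $G$ are spread over $\deg(G)$ vehicles. Then
$$C(S)\le2\sum_G\deg(G)\,w(G).\tag{1}$$

### 2.3 Complexity Analysis

Let $\gamma\ge2$, $n\ge K$ and $L=\lfloor n/K\rfloor$. Take a star with center $r$ and $K$ edges of length 1. First $L$ clients arrive at leaf 1, then $L$ clients at leaf 2, and so on. We consider only these $KL\ge n/2$ arrivals; the remaining ones are arbitrary.

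Fix a $(\gamma,\alpha)$-schedule. Describe each solution by a table whose entry $x_{ip}$ counts the clients of leaf $p$ in vehicle $i$. Each nonzero entry contributes at least 2 to the cost. Cutting the arrival sequence into $K$ fair blocks gives fewer than $2K$ nonzero entries, so $C_t^*\le4K$. Hence every table has at most $2\gamma K$ nonzero entries. Moreover, every load is within $\delta=\max\{1,\alpha L\}$ of $t/K$, and so is at most $2L$.

Perform the moves one at a time. Each move causes at most two *changes*, where a change takes one entry from $y-1$ to $y$ or from $y$ to $y-1$, with $1\le y\le L$. We give this change the *weight* $\log(8L/y)$.

**Lemma 2.** *If $32\gamma\le\theta\le M/8$, then the changes of weight less than $3\log\theta$ have total weight at least $\frac1{32}KL\log\theta$.*

*Proof.* The assumption gives $64\le\theta\le K$ and $L/\theta\ge4\delta$. Let $\sigma=\lceil K/\theta\rceil\le2K/\theta$. Consider a time window in which $\sigma$ consecutive leaves receive their $D=\sigma L$ clients. During the window, the load of every vehicle grows by at least $D/K-2\delta\ge D/(2K)$.

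Let $x$ and $x'$ be the tables before and after the window. Form a bipartite graph on the vehicles and the leaves. It has an edge $e=ip$ whenever $\bar x_e=\max\{x_e,x'_e\}$ is positive, and this edge has length $\ell_e=\log(8L/\bar x_e)$. There are at most $4\gamma K$ edges.

At every vertex, the numbers $\bar x_e$ sum to at most $4L$, so the numbers $2^{-\ell_e}$ sum to at most $1/2$. Therefore the sum of $2^{-\text{length}}$ over all walks starting at the $\sigma$ leaves of the window is at most $2\sigma$. Put $\lambda=\log(\theta/8)$. At most $2\sigma2^\lambda\le K/2$ vertices are at distance less than $\lambda$ from these leaves.

Let $\varphi(v)$ be the minimum of $\lambda$ and the distance from $v$ to these leaves. It is zero on every leaf that receives clients in the window, and it equals $\lambda$ on at least $K/2$ vehicles. Thus
$$\sum_e|x'_e-x_e|\min\{\lambda,\ell_e\}\ \ge\ \sum_{e=ip}(x'_e-x_e)\big(\varphi(i)-\varphi(p)\big)\ \ge\ \frac K2\cdot\frac D{2K}\cdot\lambda=\frac{D\lambda}4.$$

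The left side is the sum of $\min\{\lambda,\ell_e\}$ over all pairs $(e,y)$ with $y$ an integer and $\min\{x_e,x'_e\}<y\le\bar x_e$. For each such pair, the window contains a change of entry $e$ between $y-1$ and $y$. The weight of that change is at least $\ell_e$.

At most $4\gamma KL/\theta^2\le D/8$ pairs have $y\le L/\theta^2$, and they contribute at most $D\lambda/8$. Each remaining pair gives a change of weight less than $\log(8\theta^2)\le3\log\theta$. These changes have total weight at least $D\lambda/8\ge\frac1{16}D\log\theta$. Finally, there are $\lfloor K/\sigma\rfloor\ge K/(2\sigma)$ disjoint windows. ∎

**Theorem 1.** *Let $\gamma\ge2$, $0\le\alpha\le1$ and $n\ge K$. On the above arrival sequence, every $(\gamma,\alpha)$-schedule makes $\Omega(n f(M,\gamma))$ moves.*

*Proof.* Let $H$ be the number of integers $j$ with $32\gamma\le2^{2^j}\le M/8$. For each of them, Lemma 2 gives
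$$\sum_{\text{changes of weight }\omega<3\cdot2^j}\frac{\omega}{3\cdot2^j}\ \ge\ \frac{KL}{96}.$$
Sum over $j$. Each change contributes a geometric series with sum less than 2. So there are at least $HKL/192$ changes, and at least $Hn/768$ moves.

For $M\ge64$ we have
$$H\ge\log\frac{\log(M/8)}{\log(32\gamma)}-1\ge\log\frac{\log M}{\log\gamma}-5.$$
Every schedule also makes at least $n$ moves. The two bounds together prove the theorem. ∎

## 3 Online LBECVRP

The algorithm keeps the new clients in geographic clusters, which makes the loads uneven. It corrects the loads by moving old clients that are cheap to visit. We describe the correction first.

### 3.1 Load Balancing Algorithm

We are given disjoint *piles* of $P$ clients each, and $N\le K$ vehicles. A *contact* is a pair of a vehicle and a pile from which it holds a client. We want to shift load between the vehicles while keeping the number of contacts small.

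Let $P,b,u$ be powers of two with $b\ge8$ and $1\le u\le P/8$. Set $u_0=\max\{u,P/b\}$. As long as $u_{j-1}>u$, define
$$s_j=\frac P{4u_{j-1}},\qquad u_j=\begin{cases}\max\{u,\ u_{j-1}^2/P\}&\text{if }s_j<K,\\ u&\text{otherwise.}\end{cases}$$
Let $J$ be the first index with $u_J=u$. All these numbers are powers of two. We have $u_0\le P/8$, $u_j\le u_{j-1}/2$ and $s_j\ge2^j$. Also, $u_j=P/b^{2^j}$ for $0\le j<J$, and $s_j<K$ for $1\le j<J$. It follows that
$$J\le K,\qquad (J+1)u\le P/8,\qquad b^{2^{J-2}}<\min\{4K,\,P/u\}\ \text{ if }J\ge2.\tag{2}$$

We arrange clients on *shelves* $0,\dots,J$, which use different piles. The clients on shelf $j$ are bundled into *units* of $u_j$ clients from one pile.

- Shelf 0 has $N$ piles. Initially each vehicle holds one of them.
- Shelf $j\ge1$ has $p_j=\lceil N/s_j\rceil$ piles. Each pile initially supplies its own group of at most $s_j$ vehicles. Every vehicle of the group receives a *stack* of $2u_{j-1}$ clients, and one of them also receives $2u_{j-1}$ *spare* clients. This uses at most $2u_{j-1}(s_j+1)\le P$ clients. The rest of the pile is not used here.

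A stack on shelf $j$ is divided, from the bottom, into *packets* of $u_{j-1}$ clients. Only the top packet may be incomplete. We maintain the invariant that every packet comes from a single pile.

> **Algorithm 1** Load balancing algorithm
>
> **input:** A request to transfer load $u$ from vehicle $i$ to vehicle $i'\ne i$.
> **output:** The assignment obtained by calling $\mathrm{Send}_J(i,i')$.
>
> $\mathrm{Send}_j(i,i')$:
> 1. (*Refill.*) If $j\ge1$ and the stack of $i$ on shelf $j$ is empty, choose $i''$ whose stack on shelf $j$ has at least $2u_{j-1}$ clients. Call $\mathrm{Send}_{j-1}(i,i'')$. Then call $\mathrm{Step}_j(i'',i)$ exactly $u_{j-1}/u_j$ times.
> 2. Call $\mathrm{Step}_j(i,i')$.
>
> $\mathrm{Step}_0(i,i')$: Move one unit of shelf 0 from $i$ to $i'$.
>
> $\mathrm{Step}_j(i,i')$ for $j\ge1$, acting on shelf $j$:
> 1. If $i'$ has an incomplete packet, let $\pi$ be its pile. Otherwise let $\pi$ be any pile with a spare unit.
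> 2. (*Exchange.*) If $\pi$ has no spare unit, choose a pile $\pi'$ with at least $2u_{j-1}$ spare clients. Let each unit of the incomplete packet trade places with a spare unit of $\pi'$ and become spare. Set $\pi:=\pi'$.
> 3. Move a spare unit of $\pi$ onto the stack of $i'$. Move the top unit of the stack of $i$ to the vacated place, where it becomes spare.

**Lemma 3.** *The shelves use at most $2N+J$ piles, and initially each vehicle holds at most $2P$ of their clients. Suppose that the requests never cause a vehicle a net loss of more than $P$ clients. Then Algorithm 1 carries out every request without changing the other loads. There are at most $N(b+19J)$ contacts after each request, and the first $R$ requests cause at most $(8J+1)Ru$ moves.*

*Proof.* The number of piles is at most $N+\sum_{j=1}^J(1+N/2^j)\le2N+J$. A vehicle initially holds at most $P+\sum_{j=1}^J4u_{j-1}\le P+8u_0\le2P$ clients.

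*Correctness.* A step on shelf $j\ge1$ preserves the packet invariant, the total size of the stacks, and the number of spare clients in each vehicle. So the required $i''$, $\pi$ and $\pi'$ exist by averaging. By induction on $j$, a refill changes no load, and $\mathrm{Send}_j(i,i')$ transfers exactly $u_j$ from $i$ to $i'$.

When $\mathrm{Send}_0(i,\cdot)$ is called, nothing has yet been moved for the current request, and all stacks of $i$ are empty. Vehicle $i$ began with at least $P$ non-spare clients, and its net loss so far is at most $P-u$. Hence it holds a unit of shelf 0.

*Contacts.* Shelf 0 has at most $Nb$ units. A shelf $j\ge1$ with $p_j=1$ has at most $N$ contacts. If $p_j\ge2$, then $s_j<N\le K$, so $u_j\ge u_{j-1}^2/P$ and $p_js_j\le2N$. Such a shelf has at most $3N$ packets, and its number of spare units is
$$\frac{2u_{j-1}p_j}{u_j}\le\frac{2Pp_j}{u_{j-1}}=8p_js_j\le16N.$$

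*Moves.* Write $a^+=\max\{a,0\}$, and fix a shelf $j\ge1$. Consider
$$\Phi=\sum_\pi\big(u_{j-1}-\text{number of spare clients of }\pi\big)^+,$$
which is initially zero. Exchanging a packet of $a<u_{j-1}$ clients costs at most $2a$ moves and lowers $\Phi$ by $a$. The last line of a step costs at most $2u_j$ moves and raises $\Phi$ by at most $u_j$. So a step costs at most $4u_j$ moves, amortized.

Let $F_j$ be $u_j$ times the number of calls of $\mathrm{Send}_j$. Consider
$$\Psi=\sum_i\big(u_{j-1}-\text{size of the stack of }i\text{ on shelf }j\big)^+,$$
which is also initially zero. A refill lowers $\Psi$ by $u_{j-1}$, and the last line of $\mathrm{Send}_j$ raises it by at most $u_j$. Hence $F_{j-1}\le F_j\le\dots\le F_J=Ru$.

Shelf $j\ge1$ therefore causes at most $4(F_j+F_{j-1})\le8Ru$ moves. Shelf 0 causes at most $Ru$ moves. ∎

### 3.2 Online tour partitioning in general metrics

Let $X$ be a growing set of clients whose mutual distances are less than $2^h$, for a known integer $h$. For all integers $k\le h$, we maintain a net $Y_k\subseteq X$ and an ancestor $a_k(x)\in Y_k$ of every client $x$. The *level-$k$ cell* of $y\in Y_k$ is $\{x:a_k(x)=y\}$. We also maintain a linear order on $X$. The first client $x_1$ belongs to every net and is its own ancestor.

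> **Algorithm 2** Insertion into the order
>
> **input:** A new client $x\ne x_1$.
> **output:** Its ancestors and its position.
>
> 1. If $x$ is at distance zero from an earlier client, give it the ancestors of that client and insert it directly after that client.
> 2. Otherwise let $k$ be the smallest integer for which some $y\in Y_k$ has $c(x,y)<2^k$, and fix such a $y$.
>    - Insert $x$ directly after the last client of the level-$k$ cell of $y$.
>    - For $j<k$, add $x$ to $Y_j$ and set $a_j(x)=x$.
>    - For $k\le j\le h$, set $a_j(x)=a_j(y)$.

Only $k$ and $y$ need to be stored, so an insertion takes polynomial time. The following properties hold by induction.

(a) Distinct points of $Y_k$ are at distance at least $2^k$, and $Y_h=\{x_1\}$.

(b) For $k<h$, the ancestor $a_{k+1}(x)$ is determined by $a_k(x)$ and lies at distance less than $2^{k+1}$ from it. For all sufficiently small $k$, we have $c(x,a_k(x))=0$. Consequently $c(x,a_k(x))<2^{k+1}$ for all $k\le h$.

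(c) Every cell is an interval of the order.

For (c), observe that a cell containing both neighbors of the inserted client also receives that client. Also, every existing cell that receives it contains its predecessor.

**Lemma 4.** *Let $T$ be the length of a closed tour through $X$. If the order is cut in any way into nonempty intervals $I_1,\dots,I_m$, then these intervals have closed tours of total length at most $1216\,T+8m2^h$.*

*Proof.* We may assume $m>96$ and $T>0$, since otherwise each interval can follow the given tour. Embed the locations isometrically in a normed space by $x\mapsto(c(x,v))_{v\in X}$ with the maximum norm. The tour becomes a closed polygon $\Gamma$. We parametrize it by arc length, regard subsets of $\Gamma$ as sets of parameters, and write $\mu$ for their length. Each client has a fixed parameter.

For a point $z$, let $\rho(z)$ be the 97th smallest of the distances $c(z,I_1),\dots,c(z,I_m)$. The function $\rho$ is 1-Lipschitz. Call $y\in Y_k$ *crowded at level $k$* if $\rho(y)\le2^{k+2}$, and let $n_k$ be the number of such points.

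A *$k$-pair* is a pair $(y,i)$ such that $y$ is crowded at level $k$ and its level-$k$ cell meets $I_i$. These cells are disjoint intervals and there are $m-1$ cuts. So there are at most $n_k+m$ $k$-pairs.

**Claim 1.** *The set $Z_k=\{z\in\Gamma:\rho(z)\le2^k\}$ is covered by at most $(n_k+m)/96$ balls of radius $6\cdot2^k$.*

If $z\in Z_k$, then 97 different intervals contain a client $x$ within $2^k$ of $z$. By (b), the ancestor $a_k(x)$ is at distance less than $3\cdot2^k$ from $z$, and so it is crowded. Thus $z$ yields 97 $k$-pairs. Two points of $Z_k$ at distance at least $6\cdot2^k$ yield disjoint sets of pairs. A maximal set of points of $Z_k$ with this separation proves the claim.

**Claim 2.** *The sum $A=\sum_{k\le h}2^kn_k$ is at most $64T+m2^h$.*

The sum is finite, since $n_k\le|X|$. Fix $k$ with $|Y_k|\ge2$. For each crowded $y$, let $B_y$ be the open ball of radius $2^{k-2}$ around $y$. By (a), these balls are at least $2^{k-1}$ apart. The polygon passes through $y$ and leaves $B_y$. So the 1-Lipschitz function $z\mapsto c(y,z)$ maps $\Gamma\cap B_y$ onto $[0,2^{k-2})$.

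Cover $Z_{k-5}$ as in Claim 1. Each covering ball has diameter at most $12\cdot2^{k-5}<2^{k-1}$. It therefore meets at most one $B_y$, and it accounts for at most $12\cdot2^{k-5}$ of the length of the corresponding image. The points of $\Gamma\cap B_y$ outside $Z_{k-5}$ lie in
$$U_k=\{z\in\Gamma:2^{k-5}<\rho(z)\le2^{k+3}\}.$$
Summing over the crowded points gives
$$2^{k-2}n_k\le\mu(U_k)+\tfrac18\,2^{k-5}(n_{k-5}+m)+2^{k-2}.$$
The last term makes this inequality valid also when $|Y_k|=1$. Each point lies in at most eight of the sets $U_k$. Summing over $k\le h$, we obtain
$$A/4\le8T+A/8+m2^{h-7}+2^{h-1}.$$
Since $m>96$, Claim 2 follows.

We now build a connected network for each interval. Give $I_i$ the open set
$$\Gamma_i=\{z\in\Gamma:c(z,I_i)<\rho(z)\}.$$
Every point lies in at most 96 of these sets, so $\sum_i\mu(\Gamma_i)\le96T$. If $\Gamma_i=\Gamma$, then $I_i$ is already connected. Suppose otherwise. If $x\in I_i$ and $\rho(x)>0$, then all points of $\Gamma$ at distance less than $\rho(x)/2$ from $x$ belong to $\Gamma_i$. So $x$ lies on a maximal arc of $\Gamma_i$ of length at least $\rho(x)$.

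Select one client of $I_i$ from each maximal arc that contains one. Also select every $x\in I_i$ with $\rho(x)=0$. For each selected $x$, choose $k(x)\le h$ such that
$$\rho(x)\le2^{k(x)}\qquad\text{and}\qquad c\big(x,a_{k(x)}(x)\big)\le4\rho(x).$$
By (b), we can take $\lceil\log\rho(x)\rceil$ if $\rho(x)>0$, and any sufficiently small integer otherwise. Join $x$ to $a_{k(x)}(x)$. These edges have total length at most $4\mu(\Gamma_i)$.

Finally, add the edges from $a_k(x)$ to $a_{k+1}(x)$ for $k(x)\le k<h$. Every client of $I_i$ is now connected to $x_1$. For these values of $k$ we have $\rho(a_k(x))\le3\cdot2^k$, so $(a_k(x),i)$ is a $k$-pair. By (b), each $k$-pair accounts for one edge, of length less than $2^{k+1}$. Hence all the networks together have length at most
$$5\cdot96\,T+\sum_{k<h}2^{k+1}(n_k+m)\le480T+2A+2m2^h\le608T+4m2^h.$$
Doubling the networks and shortcutting gives the tours. ∎

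We turn this order into clusters of bounded size. For $i\in\mathbb Z$, *ring $i$* consists of the clients with $2^{i-1}\le c(r,v)<2^i$. We run Algorithm 2 separately in each ring, with $h=i+1$. Clients located at the depot form one further ring, ordered by arrival.

Fix an even number $q\ge2$. The first client of a ring opens a *cluster*. Every later client joins the cluster of its predecessor in the order. When a cluster reaches $q$ clients, it is cut into two intervals of $q/2$ clients.

**Theorem 2.** *In every metric and at every time, the clusters of the inserted set $X$ satisfy*
$$\sum_{\text{clusters }G}w(G)=O\Big(w(X)+\frac1q\sum_{v\in X}c(r,v)\Big).$$

*Proof.* Clusters at the depot cost nothing. Let $X_i$ be the set of clients in ring $i$. Embed an optimal tour through $X\cup\{r\}$ as a polygon, as before, and let $T_i$ be the length of its shortcut to $X_i$. Consider the annulus $2^{i-2}<c(r,z)<2^{i+1}$.

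Take two consecutive clients of $X_i$ on the polygon. Their distance is less than $2^{i+1}$. The arc between them either stays in the annulus, or has length at least $2\cdot2^{i-2}$ inside it. In both cases, their distance is at most four times the length of the arc inside the annulus. Each point lies in at most three annuli, so $\sum_iT_i\le12w(X)$.

A nonempty ring has $m_i\le1+2|X_i|/q$ clusters. Joining one of their tours to the depot costs at most $2^{i+1}$. By Lemma 4, the total cost is $O(\sum_iT_i+\sum_im_i2^i)$. The numbers $2^i$ of the nonempty rings sum to at most $4\max_vc(r,v)\le2w(X)$. Also, $\sum_i|X_i|2^i\le2\sum_vc(r,v)$. ∎

### 3.3 Online LBECVRP in general metrics

The case $K=1$ is trivial, so let $K\ge2$. Fix a power of two $b\ge8$. The first $64K$ clients are assigned to the vehicles cyclically. After that, the algorithm works in phases.

Suppose a phase begins with $t_0$ clients. Let $L=\lfloor t_0/K\rfloor\ge64$, and let $P$ be the power of two with $L/16<P\le L/8$. Let $u$ be the largest power of two not exceeding $\max\{1,\alpha P/8\}$. Define $J$ as in Section 3.1, and put
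$$N=\Big\lceil\frac K{J+1}\Big\rceil,\qquad E=\Big\lfloor\frac{KP}{12(J+1)}\Big\rfloor.$$
By (2), $E\ge1$. Divide the fleet into $N$ *teams* of at most $J+1$ vehicles, and choose a *leader* in each team. Only the leaders take part in Algorithm 1. This cancels the factor $J$ in its number of contacts.

> **Algorithm 3** One phase
>
> **input:** The clients $V_{t_0}$, followed by up to $E$ new clients.
> **output:** An $\alpha$-fair solution after each arrival.
>
> *Rebuilding.*
> 1. Compute a tour through $V_{t_0}\cup\{r\}$ of length at most $2w(V_{t_0})$. Cut it into segments of $P$ consecutive clients; the last may be shorter. The *price* of a segment is twice its path length plus twice its distance from $r$.
> 2. Take the $3N+J$ cheapest full segments as piles. Give one *team pile* to each leader. Use the others to set up the shelves on the leaders.
> 3. Deal out all remaining clients in tour order, including the unused clients of the piles. Fill the vehicles one after another to loads $L$ or $L+1$, with the loads $L+1$ last. These clients stay fixed during the phase.
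>
> *Placing the new clients.*
>
> 4. Cluster the new clients of the phase as in Section 3.2, with $q=P/2$. Each cluster is held by one leader, in a reserved *block* of places.
>    - The first cluster of a ring gets a block of size 1.
>    - Before a client joins a cluster that fills its block, the cluster moves to a new block of twice the size.
>    - When a cluster is cut, one half moves to a new block of size $q$.
>
>    Each new block goes to a leader with the fewest reserved places. Blocks are not released during the phase.
>
> *Balancing.*
>
> 5. Let $y_i$ be the number of new clients held by leader $i$, updated one client at a time. Keep a counter $z_i$, initially zero. Hand out *grains* of load $u$ to the vehicles in the cyclic order $1,\dots,K,1,\dots$ as follows.
>    - When $y_i=z_i+u$, increase $z_i$ by $u$. Let $v$ be the next vehicle in the cyclic order, and $\ell$ its leader. Request a transfer from $i$ to $\ell$. Then move $u$ clients of the team pile from $\ell$ to $v$.
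>    - When $y_i=z_i-u$, decrease $z_i$ by $u$. Let $v$ hold the last outstanding grain, and let $\ell$ be its leader. Move $u$ clients of the team pile from $v$ to $\ell$, request a transfer from $\ell$ to $i$, and step back in the cyclic order.
>
>    Transfers and moves from a vehicle to itself are omitted.

**Lemma 5.** *Algorithm 3 is well defined and its solutions are $\alpha$-fair. After the rebuilding, the first $x$ arrivals of a phase cause $O((J+1)x)$ moves.*

*Proof.* There are at least $8K$ full segments, and $3N+J\le4K$. A leader receives at most $3P\le L$ clients in line 2. So the rebuilding is possible.

Consider a ring with $x'$ new clients. Its doubling blocks, including the first block, have total size at most $4x'$, and the doublings move at most $2x'$ clients. There are at most $2x'/q$ cuts. They reserve at most $2x'$ places and move at most $x'$ clients.

Thus $x$ arrivals reserve at most $6x\le NP/2$ places. They cause at most $4x$ increments and $3x$ decrements of the numbers $y_i$. Whenever a block is needed, some leader has at most $P/2$ reserved places, and the block has size at most $P/2$. Hence $0\le y_i,z_i\le P$ throughout.

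Let $g_v$ be the number of outstanding grains of vehicle $v$. The net loss of leader $i$ in Algorithm 1 is
$$z_i-u\sum_{v\text{ in the team of }i}g_v\le P,$$
so Lemma 3 applies. Also, $u\sum_vg_v=\sum_iz_i\le4E$, and the numbers $g_v$ differ by at most one. By (2), the number of clients handed out from a team pile is at most
$$(J+1)(4E/K+u)\le P/3+P/8<P.$$
So no team pile runs out.

Put $y_v=z_v=0$ when $v$ is not a leader. The load of every vehicle $v$ equals its load after the rebuilding plus $ug_v+(y_v-z_v)$.

If $u=1$, then $y_v=z_v$. The cyclic order begins with the vehicles of load $L$, so the loads differ by at most one. If $u>1$, then $u\le\alpha L/64$ and $|y_v-z_v|\le u-1$. In this case $L_{\min}\ge L/2$, and
$$L_{\max}-L_{\min}\le1+u+2(u-1)<3u\le\alpha L_{\min}.$$

Finally, the counters $z_i$ change at most $7x/u$ times in total. Each change causes at most one request and at most $u$ further moves. Lemma 3 gives the stated bound. ∎

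**Lemma 6.** *There is an absolute constant $\kappa\ge16$ such that $C(S_t)\le\kappa b\,C_t^*$ at every time $t$.*

*Proof.* Before the first phase, apply (1) with singleton groups. Lemma 1 gives $C(S_t)\le128C_t^*$.

During a phase, $t_0\le16KP$ and $E\le KP/12$, so $\lceil t/K\rceil\le17P$. The price of a segment $G$ is at least $w(G)$. By Lemma 1, the total price of the segments is
$$W\le4w(V_{t_0})+\frac2P\sum_{v\in V_{t_0}}c(r,v)+w(V_{t_0})\le22\,C_t^*.$$
The three terms bound the paths, the depot connections of the full segments, and the depot connection of the short segment. The piles are among the $4K$ cheapest of at least $8K$ full segments, so each has price at most $W/(4K)$.

We bound the sum in (1) for three kinds of groups.

- *Fixed clients, grouped by segment.* Every vehicle receives at least $L-3P\ge P$ fixed clients. So each group meets at most two vehicles, and the contribution is at most $2W$.
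- *Clients on the shelves or in team piles, grouped by pile.* Since $NJ\le K+J\le2K$, there are at most $N(b+19J)+K\le(b+39)K$ contacts. The contribution is at most $(b+39)W/4$.
- *New clients, grouped by cluster.* Each cluster is held by one vehicle. By Theorem 2 and Lemma 1, the contribution is $O(C_t^*)$. ∎

**Theorem 3.** *There is an absolute constant $\gamma_0$ with the following property. For all $K$, $\gamma\ge\gamma_0$ and $0\le\alpha\le1$, a deterministic polynomial-time online algorithm produces a $(\gamma,\alpha)$-schedule for unit demand clients arriving in any metric space. For every $n\ge K$, it makes $O(n f(M,\gamma))$ moves during the first $n$ arrivals.*

*Proof.* Let $\gamma_0=4\kappa^2$, and let $b$ be the largest power of two not exceeding $\gamma/\kappa$. Then $b\ge\sqrt\gamma\ge8$. By Lemmas 5 and 6, the algorithm produces a $(\gamma,\alpha)$-schedule.

The first rebuilding moves at most $64K$ clients, and we charge it to the first $64K$ arrivals. Every later rebuilding follows a completed phase. In terms of the parameters of that phase, it moves at most
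$$t_0+E\le17KP=O((J+1)E)$$
clients. We charge it to the $E$ arrivals of that phase. Together with Lemma 5, each arrival in a phase is charged $O(J+1)$ moves.

In every phase that begins by time $n$, we have $P/u\le\min\{n/K,16/\alpha\}$. So (2) shows that either $J\le1$ or $b^{2^{J-2}}<16M$. Since $b\ge\sqrt\gamma$, this gives $J+1=O(f(M,\gamma))$. ∎

**Remark.** The instance of Theorem 1 is a tree. Hence, for $\gamma\ge\gamma_0$, tree networks need the same order of moves as general metrics in the worst case. Knowing the arrivals in advance does not change this order either.

## 4 Conclusion

We determined the amortized number of moves needed to keep a fleet balanced while clients of equal demand arrive. For every cost factor $\gamma\ge\gamma_0$, it is
$$\Theta\left(\log\left(2+\frac{\log\min\{K,n/K,1/\alpha\}}{\log\gamma}\right)\right)$$
per client, both in general metrics and on trees.

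Our algorithm does not handle departures or unequal demands, and a single arrival may trigger many moves. It remains open whether the same bound can be attained without these restrictions. It would also be useful to find the smallest cost factor for which doubly logarithmically many moves suffice.
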